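# A Staircase Law and a Cube-Root Law for the Global Minimum of Symmetric Nonnegative Matrix Factorization on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetric nonnegative matrix factorization (SYM-NMF) is widely used in network analysis, but its global minimization is NP-hard, and the quality of a computed stationary point is usually unknown. In this paper we determine asymptotically the optimal *gain*, the largest decrease in squared error that $r$ columns achieve over one column, on two kinds of random $n\times n$ data.

For an Erdős–Rényi network with mean degree $d=n^{\alpha+o(1)}$, $0<\alpha<1$, the gain is $(4+o(1))(r-1)d$ when $r=o(\sqrt d)$. For $r=n^{\beta+o(1)}$ with $\alpha/2<\beta<1$, it is $\big(4\cos^2\frac{\pi}{\ell+2}+o(1)\big)rd$. Here $\ell$ is the integer part of $\max\{1+\alpha/2-\beta,\,1-\beta/2\}/\alpha$, and this ratio is assumed not to be an integer.

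For a dense matrix with i.i.d. sub-Gaussian entries, the gain is proportional to $r-1$ when $r=o(\sqrt n)$. For $r\gg\sqrt n$ it is asymptotic to an explicit multiple of $(n^4\rho\log^2(\rho^2/n))^{1/3}$, where $\rho=\min(r,n)$. This holds if $r\ll n$, if $r\gg n$, or under a tail condition satisfied by $|N(0,1)|$.

In all these regimes except $\ell=0$, a randomized polynomial-time initialization attains a fraction $1-\varepsilon$ of the optimal gain, for any fixed $\varepsilon>0$. All results hold with probability tending to one.

*Keywords:* symmetric nonnegative matrix factorization (SYM-NMF), global minimum, initialization, random network, phase transition, localization

## 1. Introduction

Similarities between documents, images or proteins are naturally stored in a symmetric nonnegative matrix. Nonnegative factors of such a matrix can be read as groups of objects, which has made nonnegative matrix factorization [2] a standard clustering tool [3, 4]. For a symmetric nonnegative $A\in R^{n\times n}$ and an integer $r$, SYM-NMF is the problem

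$$\min_{U\in R^{n\times r},\ U\ge0} f(U)=\frac12\|A-UU^T\|_F^2. \tag{1}$$

Multiplicative updates [3, 5], coordinate descent [1, 6] and splitting methods [7] have been developed for (1), and their convergence theory concerns stationary points. Global minimization is strongly NP-hard already for $r=2$ [8].

Tian, Luo, Wang, Zheng and Wu [1] proposed the coordinate method CASNMF, which accepts indefinite matrices and zero initial values. They tested it on adjacency matrices and on a matrix with entries $|N(0,1)|$, and ranked algorithms by the objective values reached. Their study raises questions that stationarity cannot answer. How low can the objective go, and how does this depend on $r$? Which initial values lead to the optimum? Do the optimal columns represent dense communities?

This study addresses these questions for data that contain no communities. Such data are both a benchmark for algorithms and the null model against which a clustering has to be judged. Under the assumptions of Sections 2 and 3, the contributions are as follows:

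1. Below a critical number of columns, nonnegativity costs nothing to leading order (Theorem 2).
2. Above it, the gain per column on a random network descends a staircase (Theorem 3).
3. On a dense matrix the gain instead follows a cube-root law, whose constant depends on the upper tail of the entries (Theorem 5).
4. On the nonzero steps of the staircase, and in the cube-root regime when the sub-Gaussian constant exceeds the standard deviation, every asymptotically optimal factorization has localized columns (Theorems 4 and 6).
5. Except on the zero step, these values are attained by explicit initializations (Corollary 7).

Section 2 introduces the models and reviews existing results. Section 3 presents the initializations and proves their optimality. Section 4 gives two examples, and Section 5 concludes with the cases left open. Two uniform bounds on quadratic forms are proved in the appendices.

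## 2. Random data models and existing results for SYM-NMF

In both models, $A$ is symmetric and its entries above the diagonal are i.i.d. with mean $\mu$ and variance $\sigma^2>0$. We put $d=\mu n$ and $\tau=\sigma\sqrt n$.

**Network model.** The entries are Bernoulli($p$), the diagonal is zero, and $d=n^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$. Thus $\tau=(1+o(1))\sqrt d$.

**Dense model.** The entries have a fixed law on $[0,\infty)$. With $\xi=a_{12}-\mu$ and $\Lambda(\theta)=\log Ee^{\theta\xi}$, we assume

$$\kappa^2:=\sup_{\theta>0}2\Lambda(\theta)/\theta^2<\infty .$$

Note that $\kappa\ge\sigma$. The diagonal entries are arbitrary numbers in $[0,\log n]$. An independent diagonal with the same law is covered by conditioning.

Let $\lambda_1$ be the largest eigenvalue of $A$, let $\phi\ge0$ be a unit eigenvector for it, and put $A_0=A-\lambda_1\phi\phi^T$. For $r=1$, problem (1) is solved by $\sqrt{\lambda_1}\phi$. We define the *gain*

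$$G(U)=\|A_0\|_F^2-\|A-UU^T\|_F^2,\qquad G_r=\max_{U\in R^{n\times r},\,U\ge0}G(U).$$

The global minimum of (1) is $(\|A_0\|_F^2-G_r)/2$. In all our regimes $G_r$ is of smaller order than $\|A_0\|_F^2$, so it is the gain, and not the ratio of objective values, that distinguishes factorizations.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf 1$ for the all-ones vector, and $J$ for the all-ones matrix. We put $Z=A-\mu J$ and let $B$ be its off-diagonal part. The letter $C$ denotes constants independent of $n$, and "whp" means with probability tending to one as $n\to\infty$. When a bound holds whp for every fixed $\varepsilon>0$, we may let $\varepsilon\to0$ slowly.

We use three standard facts, valid in both models:

- Whp, $\|Z\|\le(2+o(1))\tau$ [9, 10].
- The spectral distribution of $Z/\tau$ converges in probability to the semicircle law on $[-2,2]$ [9, 11].
- Whp, all row sums of $A$ are $(1+o(1))d$, by the Chernoff bound.

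For $U\ge0$ with columns $u_k$, put

$$T=\|U\|_F^2,\qquad y=\frac1n\sum_k\|u_k\|_1^2,\qquad \rho=\min(r,n).$$

**Lemma 1.** *In both models the spectral distribution of $A_0/\tau$ converges in probability to the semicircle law. Whp, $\|A_0\|\le\|Z\|$, $\lambda_1=(1+o(1))d$, and $\phi_i=(1+o(1))/\sqrt n$ uniformly in $i$. Moreover, whp, uniformly in $U\ge0$,*

$$G(U)=2\langle Z,UU^T\rangle-\|UU^T-\mu J\|_F^2+O(\tau^2\log n), \tag{2}$$

$$G(U)\le 2\sum_k u_k^TZu_k-(y-d)^2-\frac{(T-y)^2}{\rho}+C\tau^2\log n. \tag{3}$$

PROOF. The claims on $A_0$ follow from eigenvalue interlacing, and $\lambda_1$ lies between the extreme row sums.

Since $\tau/d$ is polynomially small, for a large fixed $j$ we have $\|A_0^j\mathbf 1\|\le(3\tau)^j\sqrt n=o(d^j)$. Every entry of $A^j\mathbf 1=\lambda_1^j\langle\phi,\mathbf 1\rangle\phi+A_0^j\mathbf 1$ is $(1+o(1))d^j$. This gives the claim on $\phi$.

The matrix $\mu J$ has rank one and $A_0-Z$ has rank at most two. The Eckart–Young theorem therefore gives $\|Z\|_F^2-2\|Z\|^2\le\|A_0\|_F^2\le\|Z\|_F^2$. Chebyshev's inequality gives $\langle Z,\mu J\rangle=O(\tau^2\log n)$ whp. Expanding $\|Z-(UU^T-\mu J)\|_F^2$ yields (2).

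Finally, split $R^n$ into the span of $\mathbf 1$ and its orthogonal complement. The first diagonal block of $UU^T-\mu J$ is the number $y-d$. The second has trace $T-y$ and rank at most $\rho$. This proves (3). ∎

The general-purpose benchmark for (1) is the spectral bound

$$G_r\le(r-1)\|A_0\|^2\le(4+o(1))(r-1)\tau^2, \tag{4}$$

which also follows from the Eckart–Young theorem. Huang et al. [12] and Lu et al. [13] proposed rotating a spectral factor towards the nonnegative orthant, and Algorithm 1 below uses this idea. Paul and Chen [14] studied an orthogonal variant of SYM-NMF under block models. Montanari and Richard [15] obtained sharp asymptotics for a single nonnegative principal component of a Gaussian matrix. To our knowledge, the asymptotic value of $G_r$ has not been determined in the literature for either model.

Several of our tools have precedents. Sine weights on the spheres of a tree appear in bounds of Alon–Boppana type [16]. The relation between Chebyshev polynomials and nonbacktracking walks is classical [17]. Splitting a vector by the sizes of its entries is the Kahn–Szemerédi method [18], and bounds by sorted $\ell_1$ norms are used in sparse regression [19]. A related connection between sub-Gaussian constants and localized vectors occurs in large deviations of Wigner matrices [20].

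## 3. New initializations and their global optimality

### 3.1. Few columns

The critical number of columns is $d/\tau$. It is asymptotic to $\sqrt d$ for networks and equals $\mu\sqrt n/\sigma$ for dense matrices.

**Algorithm 1.** *Spectral initialization, with parameter $\varepsilon\in(0,1)$*

1) Let $P$ be the projector onto the eigenvectors of $A_0$ with eigenvalues at least $(2-\varepsilon)\tau$, and let $N$ be its rank.
2) Draw $X\in R^{n\times r}$ with independent $N(0,P/N)$ columns.
3) Obtain $\bar X$ by clipping each entry to $[-h/\sqrt n,\,h/\sqrt n]$, where $h=\frac14\sqrt{d/(\tau r)}$.
4) With $\Pi=I_r-\mathbf 1_r\mathbf 1_r^T/r$ and $V=\sqrt{2\tau}\,\bar X\Pi$, return $U=\sqrt{\lambda_1/r}\,\phi\mathbf 1_r^T+V$.

**Theorem 2.** *In either model, let $2\le r=o(d/\tau)$. Then whp*

$$G_r=(4+o(1))(r-1)\tau^2,$$

*and Algorithm 1 returns $U\ge0$ with $G(U)\ge(1-\varepsilon-o(1))G_r$.*

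PROOF. The upper bound is (4). For the lower bound, condition on $A$. By Lemma 1 we may assume $N\ge cn$, where $c=c(\varepsilon)>0$.

We have $|V_{ik}|\le2\sqrt{2\tau}\,h/\sqrt n=\sqrt{d/(2rn)}$, while $\sqrt{\lambda_1/r}\,\phi_i=(1+o(1))\sqrt{d/(rn)}$. Hence $U\ge0$. Since $V\mathbf 1_r=0$, we have $UU^T=\lambda_1\phi\phi^T+VV^T$, and so

$$G(U)=2\langle A_0,VV^T\rangle-\|V^TV\|_F^2 .$$

The entries of $X$ are centered Gaussians of variance at most $1/(cn)$, and $h\to\infty$. Thus $E\|X-\bar X\|_F^2=o(r)$. The columns of $X\Pi$ lie in the range of $P$, and $N\|X\Pi\|_F^2$ is chi-squared with $N(r-1)$ degrees of freedom. Therefore, whp,

$$\langle A_0,VV^T\rangle\ge2(2-\varepsilon-o(1))(r-1)\tau^2 .$$

Let $x$ be a column of $X$ and $\bar x$ its clipped version. Both $\|x\|^2-1$ and $\|x\|^2-\|\bar x\|^2=\sum_i(x_i^2-h^2/n)_+$ tend to zero in $L^2$. Clipping is odd and 1-Lipschitz, so the Gaussian covariance interpolation formula gives $|E\bar x_i\bar x_j|\le|P_{ij}|/N$. Two distinct columns of $\bar X$ thus have mean squared inner product at most $\|P/N\|_F^2=1/N$. It follows that

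$$E\|\bar X^T\bar X-I\|_F^2\le o(r)+r^2/N=o(r).$$

Whp, then, $\|V^TV\|_F\le2\tau(\|\Pi\|_F+o(\sqrt r))=(2+o(1))\tau\sqrt{r-1}$. Hence $G(U)\ge(4-4\varepsilon-o(1))(r-1)\tau^2$, and $\varepsilon$ is arbitrary. ∎

### 3.2. Random networks: the staircase law

Let $r=n^{\beta+o(1)}$ with $\alpha/2<\beta<1$, and define

$$\gamma=\max\{1+\alpha/2-\beta,\ 1-\beta/2\}<1,\qquad \ell=\lfloor\gamma/\alpha\rfloor .$$

The exponent $\gamma$ has a simple meaning. If $r$ columns have squared norm about $\sqrt d$ and are each spread over $k$ vertices, then $y\approx r\sqrt d\,k/n$. The penalty for $y>d$ in (3) is negligible compared with $rd$ when $k\ll n^\gamma$. Thus $\ell$ is the radius of the largest ball that a column can afford.

The adjacency matrix of a path with $\ell+1$ vertices has the simple largest eigenvalue $c_\ell$, with unit eigenvector $w$, where

$$c_\ell=2\cos\frac{\pi}{\ell+2},\qquad w_j=\sqrt{\frac2{\ell+2}}\,\sin\frac{(j+1)\pi}{\ell+2}>0\quad(0\le j\le\ell).$$

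Define $\chi_0=1$, $\chi_1=x$ and $\chi_{j+1}=x\chi_j-\chi_{j-1}$. These polynomials are orthonormal for the semicircle law $\mathrm{sc}$. Hence $\Psi=\sum_{j=0}^{\ell}w_j\chi_j$ satisfies

$$\int\Psi^2\,d\mathrm{sc}=1,\qquad\int x\Psi^2\,d\mathrm{sc}=2\sum_{j<\ell}w_jw_{j+1}=c_\ell. \tag{5}$$

**Algorithm 2.** *Tree initialization, for $\ell\ge1$*

1) Draw $r-1$ root vertices independently and uniformly.
2) Let $Y$ consist of the corresponding columns of $(c_\ell\sqrt d)^{1/2}\,\Psi(A/\sqrt d)$.
3) With $a=Y^T\phi$, return $U=\big[\sqrt{(\lambda_1-\|a\|^2)_+}\,\phi,\ Y\big]$.

**Theorem 3.** *In the network model, let $r=n^{\beta+o(1)}$ with $\alpha/2<\beta<1$, and suppose that $\gamma/\alpha$ is not an integer. Then whp*

$$G_r=\Big(4\cos^2\frac{\pi}{\ell+2}+o(1)\Big)rd .$$

*If $\ell\ge1$, Algorithm 2 returns whp a matrix $U\ge0$ with $G(U)=(1-o(1))G_r$.*

PROOF. *Upper bound.* Fix $\gamma'$ with $\gamma<\gamma'<\min\{1,(\ell+1)\alpha\}$. Call a column *short* if $\|u_k\|_1^2\le n^{\gamma'}\|u_k\|^2$.

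Apply Theorem A in Appendix A with $b_1$ close to 1. It provides a positive $c'=c_\ell+o(1)$ such that whp every short column satisfies $u_k^TZu_k\le c'\sqrt d\,\|u_k\|^2$. Put

$$\Delta=\sum_{k\text{ short}}\big(c'\sqrt d\,\|u_k\|^2-u_k^TZu_k\big)\ge0 .$$

The other columns have total squared norm at most $n^{1-\gamma'}y$, and $\|Z\|\le3\sqrt d$. Set $z=(2c'+6n^{1-\gamma'})\sqrt d$. Completing squares in (3) gives

$$G(U)\le c'^2rd-2\Delta-\frac{(T-y-c'r\sqrt d)^2}{r}-\Big(y-d-\frac z2\Big)^2+zd+\frac{z^2}4+Cd\log n. \tag{6}$$

Since $\gamma'>\gamma$, we have $n^{1-\gamma'}=o(r/\sqrt d)$ and $n^{1-\gamma'}=o(\sqrt r)$. The last three terms of (6) are therefore $o(rd)$. This proves the upper bound. It also proves the theorem for $\ell=0$, because $G_r\ge0$.

*Nonnegativity of $U$.* Let $\ell\ge1$ and condition on an $A$ with the properties above. Let $(N_j)_{ik}$ count the nonbacktracking walks of length $j$ from $i$ to $k$, and let $D$ be the diagonal matrix of degrees. Then

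$$AN_0=N_1,\qquad AN_1=N_2+D,\qquad AN_j=N_{j+1}+(D-I)N_{j-1}\quad(j\ge2).$$

Put $\tilde A=A/\sqrt d$ and $\tilde N_j=N_j/d^{j/2}$. All degrees are $(1+o(1))d$, so for $j\ge1$ we have $\tilde A\tilde N_j=\tilde N_{j+1}+(1+o(1))\tilde N_{j-1}$, uniformly and entrywise. Up to the $o(1)$ term, this is the recurrence of the $\chi_j$.

Write $x^m=\sum_jb_{mj}\chi_j$. Since all these matrices are nonnegative, induction on $m\le\ell$ gives the entrywise bound

$$\Big|\tilde A^m-\sum_jb_{mj}\tilde N_j\Big|\le o(1)\sum_{j\le m}\tilde N_j .$$

Taking linear combinations and using $w_j>0$, we obtain, entrywise,

$$\Psi(\tilde A)=(1+o(1))\sum_{j=0}^\ell w_j\tilde N_j\ \ge0. \tag{7}$$

Hence $U\ge0$. The entries of $N_j$ are nonnegative integers and its column sums are $(1+o(1))d^j$. Thus (7) also shows that every column of $\Psi(\tilde A)$ has squared norm at least $1-o(1)$.

*Gain of $U$.* Write $Y=\phi a^T+V$. Decomposing along $\phi$ and its orthogonal complement gives

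$$G(U)=2\langle A_0,VV^T\rangle-\|V^TV\|_F^2-2\|Va\|^2-(\|a\|^2-\lambda_1)_+^2. \tag{8}$$

The columns of $V$ are random columns of $(c_\ell\sqrt d)^{1/2}R$, where

$$R=(I-\phi\phi^T)\Psi(\tilde A)=(I-\phi\phi^T)\Psi(A_0/\sqrt d)$$

is symmetric and $\|R\|\le C$. By Lemma 1 and (5), the expectation over the roots satisfies

$$E\langle A_0,VV^T\rangle=(r-1)c_\ell\sqrt d\,\frac{\operatorname{tr}(RA_0R)}{n}=(c_\ell^2+o(1))rd .$$

Next, $\Psi(\lambda_1/\sqrt d)^2\phi_k^2\le Cd^\ell/n=o(1)$, so $(R^2)_{kk}\ge1-o(1)$ for every $k$. These numbers are bounded, and by (5) their average is $1+o(1)$. Hence the average of their squares is also $1+o(1)$. The off-diagonal part $W$ of $V^TV$ satisfies

$$E\|W\|_F^2\le Cdr^2\|R^2\|_F^2/n^2\le Cdr^2/n=o(rd).$$

Therefore $E\|V^TV\|_F^2=(c_\ell^2+o(1))rd$.

By Lemma 1, $\|a\|^2\le Crd^{\ell+1/2}/n$ for every choice of roots. Since $\ell\alpha<\gamma$, this bound is either $o(d)$ or $o(\sqrt{rd})$. In both cases the last term of (8) is $o(rd)$. Also $\|Va\|^2\le\|a\|^2(C\sqrt d+\|W\|_F)$, so

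$$E\|Va\|^2\le C(d+\sqrt{rd})\sqrt d\,(1+r/\sqrt n)=o(rd).$$

Here we used $\sqrt d\ll r\ll n$ and $d\ll n$.

Thus $EG(U)=(c_\ell^2+o(1))rd$, which matches the upper bound. Since $G_r-G(U)\ge0$, Markov's inequality completes the proof. ∎

Algorithm 2 chooses its roots without looking at the data. We next show that its layered profile is forced on all good solutions.

Call a sequence of matrices $U\ge0$, possibly depending on $A$, *asymptotically optimal* if $G(U)/G_r\to1$ in probability. Global minimizers are an example. A *typical column* is obtained by choosing $u_k$ with probability $\|u_k\|^2/T$ and scaling it to unit norm.

**Theorem 4.** *In the setting of Theorem 3, let $\ell\ge1$, and let $u$ be a typical column of an asymptotically optimal $U$. For every fixed $b\in(\gamma/\alpha-\ell,\,1)$ and $0\le j\le\ell$,*

$$\sum_{i:\ u_i^2\ge d^{-(j+b)}}u_i^2\ \longrightarrow\ w_0^2+\dots+w_j^2\quad\text{in probability.}$$

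PROOF. Choose $b_1<b_2<b<b_3<b_4$ in $(\gamma/\alpha-\ell,1)$. In (6), take $\gamma'<\min\{1,\alpha(\ell+b_1)\}$. Asymptotic optimality forces

$$\Delta=o(rd),\qquad T-y=(c_\ell+o(1))r\sqrt d,\qquad y=O(d+\sqrt{rd}).$$

Consequently $n^{1-\gamma'}y=o(T)$. So whp $u$ is short and $u^TZu=(c_\ell-o(1))\sqrt d$.

Apply Theorem A on $[b_1,b_2]$ and on $[b_3,b_4]$. In each interval we find a point at which the level norms satisfy $2\sum_jm_jm_{j+1}\ge c_\ell-o(1)$ and $\sum_jm_j^2\le1$. Since $c_\ell$ is a simple positive eigenvalue, $m_j=w_j+o(1)$ at both points. The sum in the theorem equals $m_0(b)^2+\dots+m_j(b)^2$ and is nondecreasing in $b$, so the claim follows. ∎

In particular, a fixed share $w_0^2$ of the squared norm of a typical column lies on at most $d^b=o(d)$ hub vertices.

### 3.3. Dense matrices: the cube-root law

Let $r/\sqrt n\to\infty$, and put

$$L=\frac13\log\frac{\rho^2}n,\qquad T_*=(2\kappa^2\mu n^2L\rho^2)^{1/3},\qquad g=\Big(12\,\kappa^4\mu^2n^4\rho\,\log^2\frac{\rho^2}n\Big)^{1/3}.$$

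Then $L\to\infty$ and $L\le\frac13\log n$. Direct calculation gives

$$\frac g3=\frac{T_*^2}\rho=\kappa n\sqrt{2\mu LT_*},\qquad \frac{T_*}n\asymp e^LL^{1/3},\qquad\frac{T_*}\rho\asymp\sqrt{ne^{-L}}\,L^{1/3}. \tag{9}$$

In particular, $n\log n\ll g\ll d^2$. We consider three cases:

(a) $r/n\to0$;

(b) $r/n\to\infty$;

(c) $\log\Pr(\xi\ge x)=-(1+o(1))x^2/(2\kappa^2)$ as $x\to\infty$.

Each column will consist of a small heavy *core* and a large light *halo* of vertices that are unusually similar to the core. Fix $\kappa_0\in(0,\kappa)$ and put $t=\kappa_0\sqrt{2L}$. We need a core size $s=O(L)$ and a constant $c>0$ such that, for independent copies $\xi_i$ of $\xi$,

$$\nu_0:=\Pr(\xi_1+\dots+\xi_s\ge t\sqrt s)\ge e^{-(1-c)L}. \tag{10}$$

In case (c) we take $s=1$. Otherwise, choose $\kappa_1\in(\kappa_0,\kappa)$ and $\theta>0$ with $\Lambda(\theta)\ge\kappa_1^2\theta^2/2$, and put $x=\Lambda'(\theta)>0$. The Cramér rate at $x$ is $\theta x-\Lambda(\theta)\le x^2/(2\kappa_1^2)$. Take $x'\in(x\kappa_0/\kappa_1,\,x)$ and $s=\lceil t^2/x'^2\rceil$. The lower bound in Cramér's theorem gives $\Pr(\sum_i\xi_i\ge sx')\ge\exp(-sx^2/(2\kappa_1^2)-o(s))$, which implies (10).

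**Algorithm 3.** *Core–halo initialization*

1) In case (c), replace $r$ by $\min(r,n)$. Otherwise, in case (b), replace it by $\min(r,\lfloor nL\rfloor)$. Unused columns are set to zero.
2) Put $N=\lfloor n/s\rfloor$, and identify $sN$ vertices with $\{0,\dots,s-1\}\times\mathbb Z_N$. Let $S_1,\dots,S_r$ be distinct lines $\{(x,\,ix+j):0\le x<s\}$, with slopes $0\le i<q:=\lceil r/N\rceil$ and $j\in\mathbb Z_N$. Let $K$ have the columns $\mathbf 1_{S_k}/\sqrt s$.
3) Put $\delta=L^{-10}$, $\nu=d/(\delta T_*)$ and $a=\sqrt{\delta/(\nu n)}$. For each pair $(i,k)$ with $i\notin S_k$ and $(BK)_{ik}\ge t$, independently set $H_{ik}=1$ with probability $\nu/\nu_0$. All remaining entries of $H$ are zero.
4) Return $U=\sqrt{T_*/r}\,(K+aH)$.

By (9) and (10), $1/n\le\nu\le\nu_0$ for large $n$, so step 3 is well defined.

**Theorem 5.** *In the dense model, let $r/\sqrt n\to\infty$. Then whp $G_r\le(1+o(1))g$. In each of the cases (a), (b) and (c), whp*

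$$G_r=(1+o(1))\,g,$$

*and Algorithm 3 returns $U\ge0$ with $G(U)\ge\big(\frac13(4\kappa_0/\kappa-1)-o(1)\big)g$.*

PROOF. *Upper bound.* Fix any sequence $k_n$ with $k_n/\log n\to\infty$. Apply Theorem B in Appendix B with $m_0=\lceil ne^{-L}/L\rceil$. Then $L_{m_0}=(1+o(1))L$. By (9), both $\sqrt{m_0L_{m_0}}$ and $\|Z-B\|$ are $o(T_*/\rho)$. Hence whp every unit vector $u\ge0$ satisfies

$$u^TZu\le2(\kappa_u+o(1))\sqrt{2L}\,\|u\|_1+o(T_*/\rho),$$

where $\kappa_u\in[\kappa/2,\kappa]$ is defined in (B.1).

Let $\bar\kappa$ be the mean of $\kappa_u$ over a typical column of $U$. The Cauchy–Schwarz inequality and $\kappa_u^2\le\kappa\kappa_u$ give

$$\sum_ku_k^TZu_k\le2(\sqrt{\kappa\bar\kappa}+o(1))\sqrt{2LnyT}+o(T_*/\rho)\,T .$$

Put $x=T/T_*$ and $z=y/d$. By (3) and (9),

$$\frac{3G(U)}g\le4\Big(\sqrt{\bar\kappa/\kappa}+o(1)\Big)\sqrt{xz}+o(1)(1+x)-\Big(x-\frac{d}{T_*}z\Big)^2-\frac{3d^2}g(z-1)^2 .$$

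Here $d/T_*\to0$ and $d^2/g\to\infty$. Thus $G(U)\ge0$ forces $x=O(1)$ and $z=1+o(1)$. For such $U$,

$$\frac{3G(U)}{g}\le4\sqrt{\bar\kappa x/\kappa}-x^2+o(1)\le3(\bar\kappa/\kappa)^{2/3}+o(1). \tag{11}$$

This proves the upper bound.

*The cores.* From now on, $r$ is the number of columns used by Algorithm 3. Step 1 leaves $\rho$ unchanged and ensures $q=O(L^2)$.

Lines of equal slope are disjoint. Lines of different slopes share at most one vertex, because $qs\le N$. Each core therefore meets at most $s(q-1)$ others, and

$$\|K^TK\|_F^2\le r\Big(1+\frac{q-1}s\Big)\le(1+o(1))\frac{r^2}\rho,\qquad\|K\mathbf 1_r\|^2\le qr. \tag{12}$$

The second inequality uses $(q-1)/s\le(1+o(1))r/n$ in cases (a) and (b), and $q=1$ in case (c).

*The halos.* For $i\notin S_k$, the entry $H_{ik}$ is Bernoulli($\nu$). Put $\tilde H_{ik}=H_{ik}-\nu$ for these pairs, and $\tilde H_{ik}=0$ for the others.

Among the columns of one slope, two distinct entries $(i,k)$ and $(i',k')$ depend on a common entry of $B$ only if $i\in S_{k'}$ and $i'\in S_k$. Separate the pairs $(i,k)$ for which $i$ belongs to an earlier core of that slope from all the other pairs. This separates every two dependent entries. Hence $\tilde H$ is a sum of at most $2q$ matrices $W$, each with independent centered entries whose second and fourth moments are at most $\nu$.

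For each such $W$, expanding the fourth moment gives

$$E\|W^TW\|_F^2\le nr(n+r)\nu^2+nr\nu,\qquad\text{so}\qquad a^4E\|W^TW\|_F^2\le4\delta^2r^2/\rho. \tag{13}$$

The same decomposition gives $E\|\tilde H\mathbf 1_r\|^2\le4q^2nr\nu$ and $\operatorname{Var}(\sum_{i,k}H_{ik})\le4q^2nr\nu$. In particular, $\sum_{i,k}H_{ik}=(1+o(1))nr\nu$ whp.

*The quadratic term.* Since $a\nu=\sqrt{\mu/T_*}$, we can write

$$U=\sqrt{\mu/r}\,\mathbf 1\mathbf 1_r^T+V,\qquad V=\sqrt{T_*/r}\,\big((1-a\nu\sqrt s)K+a\tilde H\big),$$

where $a\nu\sqrt s\to0$. The map $M\mapsto\|M^TM\|_F^{1/2}$ is the Schatten 4-norm. Its triangle inequality, (12), (13) and $q\sqrt\delta\to0$ show that whp $\|VV^T\|_F^2\le(1+o(1))T_*^2/\rho$.

Also $E\|V\mathbf 1_r\|^2\le CL^2T_*$. By (9),

$$E\|UU^T-\mu J-VV^T\|_F^2\le\frac{4\mu n}rE\|V\mathbf 1_r\|^2=o(T_*^2/\rho).$$

Therefore, whp, $\|UU^T-\mu J\|_F^2\le(1+o(1))g/3$.

*The linear term.* Let $K_k$ and $H_k$ denote the columns of $K$ and $H$. We have $E|K_k^TBK_k|\le C$. The vector $H_k$ vanishes on $S_k$ and is independent of the entries of $B$ with both indices outside $S_k$. Hence $a^2E|H_k^TBH_k|\le Ca^2n\nu=C\delta$.

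These two kinds of terms contribute $O(T_*)=o(g)$ to $\langle Z,UU^T\rangle$ in mean absolute value. The diagonal of $Z$ contributes at least $-\mu\|U\|_F^2$, which is $-O(T_*)$ whp. The remaining terms give, whp,

$$\frac{T_*}r\,2a\sum_kH_k^TBK_k\ge\frac{T_*}r\,2at\sum_{i,k}H_{ik}=(2+o(1))\,tn\sqrt{\mu T_*}=(2+o(1))\frac{\kappa_0}\kappa\cdot\frac g3 .$$

Substituting the quadratic and linear terms into (2) proves the bound on $G(U)$. Letting $\kappa_0\uparrow\kappa$ finishes the proof. ∎

**Theorem 6.** *In the setting of Theorem 5, assume (a), (b) or (c), and suppose that $\kappa>\sigma$. Let $u$ be a typical column of an asymptotically optimal $U$. For every integer sequence with $k_n/\log n\to\infty$, the sum of the squares of the $k_n$ largest entries of $u$ tends to 1 in probability.*

PROOF. By (11), $\bar\kappa\to\kappa$. By (B.1), this means that the mean of $\omega(u)$ tends to zero. Fewer than $k_n$ entries of a unit vector have a square exceeding $1/k_n$. ∎

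**Corollary 7.** *Fix $\varepsilon>0$, and assume the setting of Theorem 2, of Theorem 3 with $\ell\ge1$, or of Theorem 5 in case (a), (b) or (c). Any method that does not increase $f$, started from the corresponding initialization with a suitable parameter, satisfies whp $G(U^t)\ge(1-\varepsilon)G_r$ at every iterate $U^t$ and at every limit point.*

PROOF. The initial matrix satisfies the inequality, and $G=\|A_0\|_F^2-2f$. ∎

Given the parameters of the model, each initialization takes polynomial time in the usual real-arithmetic model with eigendecomposition. Most entries produced by Algorithms 2 and 3 are zero. A multiplicative update would freeze those entries, whereas coordinate methods [1, 6] can change them.

## 4. Examples

The following examples evaluate the limiting formulas. They are not numerical experiments.

**A random network.** Take $d=n^{0.3}$ and $r=n^{\beta+o(1)}$. Theorems 2 and 3 give Table 1.

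Table 1: Optimal gain per column for $d=n^{0.3}$

| Range of $\beta$ | Asymptotically optimal columns | Limit of $G_r/(rd)$ |
|---|---|---|
| $(0,\,0.15)$ | spectral (Algorithm 1) | $4$ |
| $(0.15,\,0.25)$ | balls of radius 3 | $(3+\sqrt5)/2$ |
| $(0.25,\,0.8)$ | balls of radius 2 | $2$ |
| $(0.8,\,1)$ | stars | $1$ |

**Entries $|N(0,1)|$.** This is the law used for Synthetic Dataset 2 in [1]. Here $\mu=\sqrt{2/\pi}$ and $\sigma^2=1-2/\pi$. With $\Phi$ the normal distribution function,

$$\Lambda(\theta)=\theta^2/2+\log(2\Phi(\theta))-\mu\theta .$$

Concavity of $\log\Phi$ gives $\Lambda(\theta)\le\theta^2/2$. Letting $\theta\to\infty$ shows that $\kappa=1$, and condition (c) holds. Thus whp

$$G_r\sim\begin{cases}4(1-2/\pi)\,n(r-1),&2\le r\ll\sqrt n,\\[2pt] \big(\tfrac{24}\pi\, n^4r\log^2(r^2/n)\big)^{1/3},&\sqrt n\ll r\le n,\\[2pt] \big(\tfrac{24}\pi\, n^5\log^2n\big)^{1/3},&r\ge n.\end{cases}$$

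Columns beyond the first $n$ bring nothing to leading order. However many columns are used, they explain only a fraction $O(n^{-1/3}\log^{2/3}n)$ of the rank-one residual $\|A_0\|_F^2\sim\sigma^2n^2$. Since $\kappa>\sigma$, Theorem 6 applies when $r\gg\sqrt n$: the optimal columns single out very small groups of objects, although the data are pure noise.

## 5. Conclusions

In this paper we have found the leading order of the optimal SYM-NMF gain on random networks and dense random matrices, together with initializations that attain it. Well below $d/\tau$ columns, the spectral bound is attained. Well above that number, networks obey a staircase law and dense matrices obey a cube-root law, in the ranges stated in Theorems 3 and 5. Localized, community-like columns then arise without any community in the data.

Several cases remain open. We have not found the constant for $r\asymp d/\tau$, at the jumps of the staircase, or for $r\asymp n$ without condition (c). For $\ell=0$ we have shown only that $G_r=o(rd)$. Networks with $d=n^{o(1)}$ or $r\ge n^{1-o(1)}$ are not covered. One direction for future work is to decide whether CASNMF, started from the random initial values used in [1], also attains the optimal gain.

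## Appendix A.

This appendix bounds the quadratic form of a random network on vectors of small $\ell_1$ norm. The bound is used in Theorems 3 and 4.

For a unit vector $u\ge0$ and $b\in(0,1)$, *level $j$* consists of the entries with $d^{-(j+b)}\le u_i^2<d^{-(j+b-1)}$. Let $m_j(b)$ be the Euclidean norm of level $j$.

**Theorem A.** *In the network model, fix an integer $\ell\ge0$ and numbers $\varepsilon>0$, $0<b_1<b_2<1$ and $0<\gamma'<\min\{1,\alpha(\ell+b_1)\}$. Whp, for every unit vector $u\ge0$ with $\|u\|_1^2\le n^{\gamma'}$, there is $b\in[b_1,b_2]$ such that*

$$u^TZu\le\sqrt d\,\Big(2\sum_{j=0}^{\ell-1}m_j(b)m_{j+1}(b)+\varepsilon\Big)\le(c_\ell+\varepsilon)\sqrt d .$$

Proof. The second inequality is the eigenvalue bound for the path. We prove the first.

*Two uniform estimates.* A *grid vector* is a nonnegative vector of norm at most 1 whose entries are multiples of $n^{-2}$. At most $n^{4m}$ grid vectors have at most $m$ nonzero entries.

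For two such vectors $x$ and $z$, the form $x^TBz$ is a sum of independent centered terms, bounded by $2\|x\|_\infty\|z\|_\infty$, with total variance at most $2p$. Apply Bernstein's inequality with failure probability $n^{-10m}$, and take a union bound. Whp, for all $m\ge1$ and all such pairs,

$$x^TBz\le C\Big(\sqrt{pm\log n}+\|x\|_\infty\|z\|_\infty\,m\log n\Big). \tag{A.1}$$

Next, let $x$ be a grid vector whose support $S$ has size $m\ge1$, and put $h=d/(m\log^2n)$. The variables $\min\{(Bx)_i^2,h\}$, $i\notin S$, are independent and lie in $[0,h]$. Their means sum to at most $d\|x\|^2$, and their variances sum to at most $hd$. The same inequality and union bound show that whp, for all such $x$,

$$\sum_{i\notin S}\min\{(Bx)_i^2,h\}\le\big(\|x\|^2+C/\sqrt{\log n}\big)d. \tag{A.2}$$

*Separating the levels.* Choose $\gamma''\in(\gamma',\min\{1,\alpha(\ell+b_1)\})$, and delete the entries with $u_i^2<n^{-\gamma''}$. Their total square is at most $n^{-\gamma''/2}\|u\|_1=o(1)$. At most $n^{\gamma''}$ entries remain, and for every $b\in[b_1,b_2]$ they lie in levels $0,\dots,\ell$.

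Fix a small $\eta>0$. Delete also the entries for which $\log_d(u_i^{-2})-b$ is within $\eta$ of an integer. Averaging over $b\in[b_1,b_2]$ yields a value of $b$ for which their total square is at most $2\eta/(b_2-b_1)$.

Round the surviving entries down to multiples of $n^{-2}$. Let $v_j$ be the resulting part in level $j$, and put $v=\sum_jv_j$. Since $\|Z\|\le3\sqrt d$ and $Z=B-pI$, for small $\eta$ and large $n$ we have

$$u^TZu\le v^TBv+\varepsilon\sqrt d/2 .$$

The nonzero entries satisfy three conditions:

(i) Two entries of the same $v_j$ have ratio at most $2d^{1/2-\eta}$.

(ii) Every entry of $v_{j+1}$ is at most $2d^{-\eta}$ times every entry of $v_j$.

(iii) For $j'\ge j+2$, every entry of $v_{j'}$ is at most $2d^{-1/2-\eta}$ times every entry of $v_j$.

*One level.* Split $v_j$ into $O(\log n)$ dyadic pieces. Consider two pieces with entries in $(t,2t]$ and $(t',2t']$, where $t\ge t'$. Both supports have size at most $\min\{n^{\gamma''},t'^{-2}\}$. By (A.1) and (i), the pair contributes at most

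$$C\Big(\sqrt{dn^{\gamma''-1}\log n}+d^{1/2-\eta}\log n\Big).$$

Summing over the pairs gives $v_j^TBv_j\le o(\sqrt d)$.

*Distant levels.* Let $j'\ge j+2$. Since $B\le A$ entrywise and all degrees are at most $2d$, condition (iii) gives

$$v_j^TBv_{j'}\le2d\cdot2d^{-1/2-\eta}\|v_j\|^2=o(\sqrt d).$$

*Adjacent levels.* Suppose $v_j\ne0$, and apply (A.2) to $x=v_j$. The set $F=\{i\notin S:(Bx)_i^2>h\}$ has at most $2m\log^2n$ elements. Some nonzero entry of $x$ is at most $m^{-1/2}$, so (ii) gives $\|v_{j+1}\|_\infty\le2d^{-\eta}m^{-1/2}$. The restriction of $v_{j+1}$ to $F$ therefore has norm $o(1)$.

Use $\|B\|\le3\sqrt d$ on $F$, and (A.2) with the Cauchy–Schwarz inequality off $F$. This gives

$$v_{j+1}^TBv_j\le\sqrt d\,\big(\|v_j\|\,\|v_{j+1}\|+o(1)\big).$$

Adding the three kinds of terms and using $\|v_j\|\le m_j(b)$ proves the theorem. ∎

## Appendix B.

This appendix gives the corresponding bound for dense matrices, used in Theorems 5 and 6.

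Put $L_m=\log(en/m)$, and fix a sequence with $k_n/\log n\to\infty$. For a unit vector $u\ge0$, define

$$\omega(u)=\sum_{i:\ u_i^2\le1/k_n}u_i^2,\qquad\kappa_u=\kappa-\frac{\kappa^2-\sigma^2}{2\kappa}\,\omega(u). \tag{B.1}$$

**Theorem B.** *In the dense model, for every $\varepsilon>0$ there is a constant $C$ such that whp, for all unit vectors $u\ge0$ and all integers $1\le m_0\le n$,*

$$u^TBu\le2\Big((\kappa_u+\varepsilon)\sqrt{2L_{m_0}}+C\Big)\|u\|_1+C\sqrt{m_0L_{m_0}} .$$

Proof. For a set $S$ of size $m$, put

$$F_S(u)=\sum_{i<j,\ i,j\in S}B_{ij}\max(u_i,u_j).$$

We first show that whp, for all $S$ and $u$,

$$F_S(u)\le m\psi(m),\qquad\psi(m)=(\kappa_u+\varepsilon)\sqrt{2L_m}+C. \tag{B.2}$$

Fix $\eta\in(0,1)$. For $k\ge0$, let $u^{(k)}$ be the restriction of $u$ to $S$, rounded down to multiples of $2^{-k}\eta/\sqrt m$.

The vector $u^{(0)}$ corresponds to $m$ nonnegative integers with sum at most $m/\eta$, so it has at most $(e(1+1/\eta))^m$ possible values. Each refinement adds one binary digit per coordinate. There are at most $e^{mL_m}$ sets $S$. Hence there are at most $e^{m(L_m+C_\eta+k)}$ pairs $(S,u^{(k)})$, and $u^{(k)}$ determines all the coarser roundings.

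For fixed coefficients $b_{ij}\ge0$ and $\theta>0$, the Chernoff bound states that

$$\sum b_{ij}B_{ij}\le\theta^{-1}\Big(\sum\Lambda(\theta b_{ij})+x\Big) \tag{B.3}$$

with probability at least $1-e^{-x}$. We apply (B.3) to every $F_S(u^{(0)})$ and to every increment $F_S(u^{(k)})-F_S(u^{(k-1)})$, with

$$x=x_{m,k}=m\big((1+\eta)L_m+C_\eta+2k\big).$$

The total failure probability is at most $2\sum_{m=1}^ne^{-\eta mL_m}$. This tends to zero because $mL_m\ge\max(m,\log n)$.

For $k=0$, take $\theta=\sqrt{2L_m}/\kappa$. The function $\Lambda$ is nonnegative and nondecreasing on $[0,\infty)$. On the entries counted by $\omega(u)$, we have $\theta u_i\to0$ uniformly, so $\Lambda(\theta u_i)=(\sigma^2+o(1))\theta^2u_i^2/2$. Therefore

$$\sum\Lambda(\theta b_{ij})\le m\sum_i\Lambda(\theta u_i)\le\frac{m\theta^2}2\big(\kappa^2-(\kappa^2-\sigma^2)\omega(u)+o(1)\big).$$

By (B.3),

$$F_S(u^{(0)})\le m\Big((\kappa_u+\eta\kappa/2+o(1))\sqrt{2L_m}+C'_\eta\Big).$$

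For $k\ge1$, the coefficients of the increment lie in $[0,\,2^{-k}\eta/\sqrt m]$. Their squares sum to at most $m4^{-k}\eta^2/2$. Using $\Lambda(x)\le\kappa^2x^2/2$ and optimizing $\theta$ in (B.3) bounds the increment by $\kappa2^{-k}\eta\sqrt{mx_{m,k}}$. The sum over $k\ge1$ is at most $m(2\kappa\eta\sqrt{L_m}+C''_\eta)$. Since $F_S(u^{(k)})\to F_S(u)$, taking $\eta$ small proves (B.2).

Now let $S_t=\{i:u_i>t\}$, and let $u_{(1)}\ge u_{(2)}\ge\cdots$ be the sorted entries of $u$. We have $u_iu_j=\max(u_i,u_j)\min(u_i,u_j)$, and $\psi$ is decreasing. Hence

$$u^TBu=2\int_0^\infty F_{S_t}(u)\,dt\le2\int_0^\infty\sum_{j\le|S_t|}\psi(j)\,dt=2\sum_ju_{(j)}\psi(j).$$

The terms with $j>m_0$ contribute at most $2\psi(m_0)\|u\|_1$. The others contribute at most $C\sqrt{m_0L_{m_0}}$, by the Cauchy–Schwarz inequality and $\sum_{j\le m}L_j\le m(L_m+1)$. ∎

## References

[1] L.-P. Tian, P. Luo, H. Wang, H. Zheng, F.-X. Wu, CASNMF: A converged algorithm for symmetrical nonnegative matrix factorization, Neurocomputing 275 (2018).

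[2] D. D. Lee, H. S. Seung, Learning the parts of objects by non-negative matrix factorization, Nature 401 (1999) 788–791.

[3] C. Ding, X. He, H. D. Simon, On the equivalence of nonnegative matrix factorization and spectral clustering, in: SDM, SIAM, 2005, pp. 606–610.

[4] D. Kuang, C. Ding, H. Park, Symmetric nonnegative matrix factorization for graph clustering, in: SDM, SIAM, 2012.

[5] Z. He, S. Xie, R. Zdunek, G. Zhou, A. Cichocki, Symmetric nonnegative matrix factorization: Algorithms and applications to probabilistic clustering, IEEE Transactions on Neural Networks 22 (2011) 2117–2131.

[6] A. Vandaele, N. Gillis, Q. Lei, K. Zhong, I. Dhillon, Coordinate descent methods for symmetric nonnegative matrix factorization, arXiv:1509.01404.

[7] Z. Zhu, X. Li, K. Liu, Q. Li, Dropping symmetry for fast symmetric nonnegative matrix factorization, arXiv:1811.05642.

[8] A. Vandaele, Strong NP-hardness of rank-2 nonnegative matrix factorization, arXiv:2610.21874.

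[9] Z. Bai, J. W. Silverstein, Spectral Analysis of Large Dimensional Random Matrices, 2nd ed., Springer, 2010.

[10] V. H. Vu, Spectral norm of random matrices, Combinatorica 27 (2007) 721–736.

[11] L. V. Tran, V. H. Vu, K. Wang, Sparse random graphs: Eigenvalues and eigenvectors, Random Structures & Algorithms 42 (2013) 110–134.

[12] K. Huang, N. D. Sidiropoulos, A. Swami, Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition, IEEE Transactions on Signal Processing 62 (2014) 211–224.

[13] Q. Lu, T. Monsoor, E. Ebrahimzadeh, K. Sharma, V. Roychowdhury, An exterior method for nonnegative matrix factorization, arXiv:2605.19325.

[14] S. Paul, Y. Chen, Orthogonal symmetric non-negative matrix factorization under the stochastic block model, arXiv:1605.05349.

[15] A. Montanari, E. Richard, Non-negative principal component analysis: Message passing algorithms and sharp asymptotics, arXiv:1406.4775.

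[16] J. Friedman, Some geometric aspects of graphs and their eigenfunctions, Duke Mathematical Journal 69 (1993) 487–525.

[17] N. Alon, I. Benjamini, E. Lubetzky, S. Sodin, Non-backtracking random walks mix faster, Communications in Contemporary Mathematics 9 (2007) 585–603.

[18] U. Feige, E. Ofek, Spectral techniques applied to sparse random graphs, Random Structures & Algorithms 27 (2005) 251–275.

[19] P. C. Bellec, G. Lecué, A. B. Tsybakov, Slope meets Lasso: Improved oracle bounds and optimality, Annals of Statistics 46 (2018) 3603–3642.

[20] N. A. Cook, R. Ducatez, A. Guionnet, Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices, arXiv:2302.14823.
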